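# Learning Near-Optimal Latent Planners in Any World with Logarithmic State Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive world models are trained to forecast their own embeddings and then used to rank plans by latent distance to a goal. Existing guarantees that link the two require special dynamics. We prove one for arbitrary dynamics, renderings and exogenous distractors. The objective adds one label-free term to the prediction loss, a soft distance from the goal to the nearest of $N$ candidate plans. In $K$ latent dimensions, every local minimum in function space yields a planner whose worst-case normalized error is within a factor $1+O(\sqrt{\log N/K})$ of the best achievable with complete knowledge of the world, once $K\gtrsim\log N$. For linear encoders, logarithmic dimension is necessary under any training method. With enough candidates, the planner reaches goals almost as accurately as replaying the actions that produced them, for all tasks at once. The dimension required is logarithmic in the mass of the contingent spectrum and does not depend on the distractors. In contrast, whitening the contingent residual can fail at every dimension in a two-bit world with a static texture.

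## 1 Introduction

A latent world model plans by imagining the outcomes of candidate action sequences and choosing one whose embedding is close to that of a goal image (Maes et al., 2026). This works only if closeness in the embedding implies closeness in the variables the task depends on. Those variables are unknown during training. Accurate prediction does not secure the implication (Sommer & Schilling, 2026; You et al., 2026), and predictable distractors can displace the task from the state entirely (Sobal et al., 2022).

Contingent self-prediction (CSP; Anonymous, 2026) proposes that state capacity be spent only on what the past has not yet decided. It implements this by whitening the part of the embedding that an older context cannot predict. The principle raises a quantitative question: how much capacity does the contingent part of a world need, and can a label-free objective spend it well enough to plan?

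We answer this question without assuming any structure on the world. The idea is to reward the encoder for keeping the goal far from the *nearest* candidate plan, relative to its own prediction error. If the planner confuses two outcomes that some predictable feature separates, mixing that feature into the embedding increases the reward. In enough dimensions this is always a direction of descent, so training cannot stop while a task is being neglected.

Our contributions are the following.

- **Contingent collapse.** Residual whitening is not invariant to predictable distractors. Even whitening separately in each context can need exponentially more dimensions than necessary (Theorem 1).
- **A planning guarantee for every world.** We introduce *nearest-plan self-prediction* (NSP) and prove that all its local minima are near-minimax planners (Theorem 2). With enough candidates they nearly match replay on every task (Theorem 3).
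- **Invariance, sharpness and tractability.** Exogenous distractors leave the guarantee unchanged (Theorem 4). For linear heads, the dimension is optimal up to constants (Theorem 5), and training takes polynomial time and data (Theorem 6).

## 2 Contingent Collapse Under Predictable Distractors

Write $h$ for the history, $c$ for a context contained in it, $a$ for a plan and $\tau$ for the future. CSP minimizes $\mathbb E|\Psi(\tau)-P(h,a)|^2$ while requiring the residual $\Psi-\mathbb E[\Psi\mid c]$ to be white or standard Gaussian. A function of a predictable distractor $\theta$ has zero residual and cannot help satisfy this constraint.

**Distractors supply copies.** A product can help. Let $\psi$ be a unit-variance feature independent of the context, and let $u_1,u_2,\dots$ be orthonormal functions of $\theta$. The products $u_k(\theta)\psi$ are conditionally centered, orthonormal, and as predictable as $\psi$. The state can therefore be filled with copies of the easiest contingent feature.

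Theorem 1 makes this exact in a world with one bit for the agent and one for an object. Without a texture, three whitened coordinates encode both bits. With a texture, every optimum at every dimension discards the object. This is consistent with the textured PushT results of Anonymous (2026), where the agent is decodable but planning fails, although we have not tested that explanation.

**Conditional whitening is not enough.** Requiring $\mathrm{Cov}(\Psi\mid c)=I$ removes these copies. However, an agent with $K+1$ positions still fills $K$ coordinates by itself. Covariance constraints can thus need a dimension proportional to the number of reachable outcomes. We will need only its logarithm.

## 3 Nearest-Plan Self-Prediction

### 3.1 Tasks and Replay

A sample consists of a history $h$, a logged plan $a$, a logged future $\tau$, and $N\ge2$ candidate plans $a^1,\dots,a^N$. The future serves as the goal and may be a frame or a clip. All spaces are standard Borel, and **the joint law of the sample is arbitrary**. Executing a plan $b$ after $h$ produces a future with law $Q(\cdot\mid h,b)$.

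A *selector* $J\in\{1,\dots,N\}$ is any randomized function of the sample. It may be designed with complete knowledge of the world. A *task* is any bounded measurable $f(\tau)\in\mathbb R^d$, such as an object's pose or a one-hot encoding of the true state. Its error under a fresh execution is

$$\mathrm{MSE}_f(J):=\mathbb E|f(\tau')-f(\tau)|^2,\qquad \tau'\sim Q(\cdot\mid h,a^J).$$

We define $\mathrm{MSE}_f(\text{replay})$ in the same way, with the logged plan $a$ in place of $a^J$.

### 3.2 Models and the Best Possible Planner

A latent coordinate consists of an encoder $\psi$ and a predictor $p$. It enters training and planning through its *residual* $r(h,a,\tau)=\psi(\tau)-p(h,a)$. A *model class* is a vector space $\mathcal R$ of bounded measurable residuals, together with a positive semidefinite quadratic penalty $\Omega$. To include stochastic predictors, residuals may take values in a separable real Hilbert space $\mathcal U$. Three classes are of interest.

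- **Free.** Both $\psi$ and $p$ are arbitrary bounded real functions, and $\Omega=0$.
- **Exact.** The encoder is arbitrary and the predictor samples from the true dynamics. Thus $r=\psi(\tau)-\psi(\tau'(h,a,\omega))\in L^2(d\omega)$, where $\tau'(h,a,\omega)\sim Q(\cdot\mid h,a)$ for a uniform seed $\omega$. Again $\Omega=0$.
- **Linear.** Both maps are linear heads on fixed features. Thus $r=\langle w,x\rangle$, where $x=(\varphi(\tau),-\varphi'(h,a))\in\mathbb R^m$ has norm at most one, and $\Omega=\alpha|w|^2$.

Put $\|r\|^2:=\mathbb E|r(h,a,\tau)|^2+\Omega(r)$, the penalized prediction error. Let $\rho(J)$ be the least $\rho\ge0$, or $\infty$ if there is none, such that

$$\mathbb E|r(h,a^J,\tau)|^2\le\rho^2\|r\|^2\quad\text{for all }r\in\mathcal R. \tag{1}$$

Set $\rho^\star:=\inf_J\rho(J)$. In the exact class,

$$\rho(J)^2=\sup_f\frac{\mathrm{MSE}_f(J)}{\mathrm{MSE}_f(\text{replay})},$$

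so $\rho^\star$ is the minimax error of a planner that knows everything except the task. In the free class, $\rho(J)^2$ is an upper bound on the same supremum (Lemma 1).

### 3.3 Regularizing the Nearest Plan

A $K$-dimensional model is an element $M=\Psi-P$ of $\mathcal R^K$, with $\|M\|^2=\sum_k\|M_k\|^2$. Fix an exponent $0<q<K-2$ and a small $\eta>0$. Define the latent distances and their soft minimum by

$$d_j:=\sqrt{|\Psi(\tau)-P(h,a^j)|^2+\eta^2},\qquad S:=\Big(\frac1N\sum_{j=1}^N d_j^{-q}\Big)^{-1/q}.$$

**Loss.** NSP minimizes

$$\mathcal L(M):=\|M\|^2-2V(M),\qquad V(M):=\sqrt{\mathbb E\,S^2}. \tag{2}$$

The candidates are only imagined. The loss needs no rewards, resets, decoder or context regressor. All candidates share one history, so the regularizer measures contingent variation, as in CSP. Indeed, with an optimal predictor and candidates drawn independently from the behavior policy, $q=-2$ would reward the variance of $\Psi-\mathbb E[\Psi\mid h]$. Changing the sign of the exponent shifts attention from the average plan to the nearest one.

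**Planner.** The latent planner $\hat J$ picks candidate $j$ with probability

$$p_j\propto d_j^{-q-2}. \tag{3}$$

**A neglected task gives a direction of descent.** Add a small multiple of a residual $r$ to one latent coordinate, and sum the resulting curvature over the $K$ choices of coordinate. The prediction term contributes $2K\|r\|^2$. The regularizer contributes through the Laplacian of $(|x|^2+\eta^2)^{-q/2}$, which is negative because $q<K-2$. The weights in this Laplacian are those of (3). Hence the regularizer's curvature controls *the planner's own error on $r$* (Lemma 3). If that error is too large, the total curvature is negative and the model is not a local minimum.

## 4 Guarantees

### 4.1 Results

**Near-minimax planning.** In every world and every model class, every local minimum of (2) satisfies

$$\rho(\hat J)\le C\,(\rho^\star+\sqrt\eta),\qquad C:=N^{1/q}\sqrt{\frac{K}{K-2-q}}. \tag{4}$$

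This is Theorem 2, which also covers approximate stationary points and minimizing sequences. The embedding size $K=192$ of Anonymous (2026), one round of $N=300$ candidates, and $q=40$ give $C<1.31$. The theorem also shows that the training statistic $V$ bounds $\rho(\hat J)$, so planning quality can be certified without labels.

**Capacity is logarithmic in the contingent spectrum.** For each history, let $\sigma_k(h)$ be the singular values of the contingent operator $f\mapsto\mathbb E[f\mid h,a]-\mathbb E[f\mid h]$. Its total mass is $\chi^2=\mathbb E\sum_k\sigma_k(h)^2$. Train with the logged plan among the candidates, and plan with fresh candidates only. Then

$$K=O\big(\delta^{-2}\log(2+\chi^2/\gamma^2)\big) \tag{5}$$

dimensions and $N\approx\chi^2/\gamma^2$ candidates suffice to match the replay error within a factor $1+\delta$. This holds for all tasks outside a single event of probability at most $\gamma$ (Theorem 3).

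For fixed $\delta$ and $\gamma$, the dimension is $O(\log|\mathcal S|)$ for a finite state space $\mathcal S$. It is $O(n\log(2+1/\sigma))$ for bounded nonlinear dynamics in $\mathbb R^n$ with Gaussian noise of scale $\sigma$ (Lemma 4). Neither bound depends on the horizon.

**Invariance to distractors.** In the free class, adding an independent exogenous process changes none of $\rho^\star$, $\chi^2$ or the optimal loss (Theorem 4). The process may be static, moving, chaotic or stochastic. Predetermined variables that do affect the dynamics, such as a maze layout, are part of $h$ and need no special treatment.

**Sharpness and tractability.** In one linear class, every $K$-dimensional model loses a factor $N^{1/K}/2$, however it is trained (Theorem 5). Equation (4) achieves $\sqrt K\,N^{1/(K-3)}$. A constant factor in all model classes therefore requires, and is attained at, $K=\Theta(\log N)$. For linear heads, local descent finds a suitable model from a number of trajectories that is polynomial in $K$ and has no further dependence on $N$ (Theorem 6).

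### 4.2 Discussion

The guarantee does not pass through recovery of the true state, and the encoder may retain distractor information. What is controlled is the effect of the representation on the chosen plan. This is why no identifiability assumption is needed.

**Limitations.** Goals follow the law of the logged futures, and the planner is the sampling rule (3). We do not analyze iterated CEM or goals beyond the training horizon. The number of candidates in Theorem 3 can be exponential in the controllable dimension. The minimax value can be infinite with fresh candidates and no penalty, although it is at most one when the logged plan is a candidate.

Local minima are taken in a vector space of residuals. This covers function space and linear heads, but not the parameters of a deep autoregressive predictor. The lower bound concerns linear encoders. We report no experiments.

## 5 Related Work

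**Guarantees for self-predictive world models.** Klindt et al. (2026) prove linear identifiability, and hence optimal latent planning for invariant costs, in Gaussian worlds. Later work treats controlled models (Zhang et al., 2026), other latent geometries (Nicollier et al., 2026), and exponential-family dynamics with nuisance private to each frame (Mikulasch & Zenke, 2026). These results recover the state, which we do not, but they need a structured world and global or near-global optimality. Multi-step inverse methods filter general exogenous noise for finite, deterministic or nearly deterministic dynamics (Efroni et al., 2022; Levine et al., 2024). You et al. (2026) bound planning error by the gap between latent and true costs, and show that prediction loss does not control this gap. We know of no earlier label-free objective with a latent-distance planning guarantee in arbitrary worlds.

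**Contrasting plans.** The contingent operator and the capacity question come from Anonymous (2026). The closest objective is that of Lee et al. (2026), who contrast the logged action with alternatives drawn for the same history. Their score is a separate network that the planner does not use, and they do not claim sufficiency for control. Nearest-neighbor repulsion as a regularizer appears in Sablayrolles et al. (2019). Matching a demonstrator on all costs in a class by optimizing against the worst one is the principle of apprenticeship learning (Abbeel & Ng, 2004; Syed & Schapire, 2007).

**Proof ideas.** The sign of a kernel's Laplacian has been used to exclude local minima by Unterthiner et al. (2018), with the same smoothed kernel, and by Panigrahy et al. (2018). Averaging second-order conditions over perturbations is standard for low-rank semidefinite programs (Mei et al., 2017). Our step is to identify that average with a planner's error on an arbitrary task. The change of measure in Theorem 3 is the soft-covering argument of information theory (see Cuff, 2013).

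## 6 Conclusion

Restricting a covariance constraint to contingent variation does not stop one feature from filling the state. Regularizing the distance to the nearest candidate plan does. Every local minimum of the resulting loss plans nearly as well as any task-agnostic selector. The capacity it needs is logarithmic in the mass of the contingent spectrum, whatever exogenous distractors the scene contains.

## References

P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.

Anonymous. Learning world models with contingent self-prediction. Submission to ICLR 2027, 2026.

P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 2013.

Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, and J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. *ICLR*, 2022.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

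H. Lee, Y. Suh, and B.-J. Lee. Learning world models through contrastive identification of actions. arXiv:2611.32776, 2026.

A. Levine, P. Stone, and A. Zhang. Multistep inverse is not all you need. arXiv:2403.11940, 2024.

L. Maes, Q. Le Lidec, D. Scieur, Y. LeCun, and R. Balestriero. LeWorldModel: Stable end-to-end joint-embedding predictive architecture from pixels. arXiv:2603.19312, 2026.

S. Mei, T. Misiakiewicz, A. Montanari, and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

F. Mikulasch and F. Zenke. Predictive self-supervised learning provably identifies stochastic signals under nuisance. arXiv:2609.37789, 2026.

L. Nicollier et al. Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656, 2026.

R. Panigrahy, A. Rahimi, S. Sachdeva, and Q. Zhang. Convergence results for neural networks via electrodynamics. *ITCS*, 2018.

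A. Sablayrolles, M. Douze, C. Schmid, and H. Jégou. Spreading vectors for similarity search. *ICLR*, 2019.

V. Sobal et al. Joint embedding predictive architectures focus on slow features. arXiv:2211.10831, 2022.

A. Sommer and J. Schilling. Reinforced planning with latent world models. arXiv:2608.18669, 2026.

U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.

T. Unterthiner et al. Coulomb GANs: Provably optimal Nash equilibria via potential fields. *ICLR*, 2018.

H. You et al. A control theory of predictability in latent world models. arXiv:2607.10362, 2026.

X. Zhang et al. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

## A Theoretical Results

Consider the following stationary environment, with horizon one. Actions $a_t=(u_t,v_t)$ are i.i.d. uniform on $\{1,\dots,m\}\times\{\pm1\}$. The next frame shows an agent $x=u_t$ and an object $w$. The object equals $v_t$, flipped independently with probability $\gamma\in(0,1/2)$. In the textured version, each frame also shows an independent $\theta\sim\mathrm{Unif}[0,1]$ that is constant over the episode. The future $\tau$ is the next frame, and the context is any set of past frames.

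> **Theorem 1: Contingent regularizers discard the object.** Minimize $\mathbb E|\Psi(\tau)-P(h,a)|^2$ over square-integrable maps into $\mathbb R^K$, under one of the constraints
>
> (W) $\mathrm{Cov}(\Psi-\mathbb E[\Psi\mid c])=I$;  (G) $\Psi-\mathbb E[\Psi\mid c]\sim\mathcal N(0,I)$;  (C) $\mathrm{Cov}(\Psi\mid c)=I$ a.s.
>
> (i) For $m=2$, $K=3$ and no texture, every encoder satisfying (W) is injective.
>
> (ii) For $m=2$, any $K$ and a texture, minimizers under (W) or (G) exist, and none depends on $w$.
>
> (iii) For $m=K+1$ and no texture, minimizers under (C) exist, and none depends on $w$.
>
> In (ii) and (iii), any planner that sees only $h$ and $\Psi(\tau)$ misses the object's goal with probability $1/2$. Replay misses with probability $2\gamma(1-\gamma)$.

*Proof.* The pair $(x,w)$ is uniform and independent of $(h,\theta)$.

(i) Four equiprobable points with covariance $I_3$ are affinely independent, hence distinct.

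(ii) Choose a measurable $g$ with $g(\theta)\sim\mathcal N(0,I_K)$, and set $\Psi=(-1)^xg(\theta)$. Then $\mathbb E[\Psi\mid c]=0$ and $\Psi\sim\mathcal N(0,I_K)$. The loss is zero because $(h,a)$ determines $(x,\theta)$. Every minimizer therefore has $\Psi=P(h,a)$ almost surely. Both values of $w$ have positive probability given $(h,a)$, so $\Psi(x,1,\theta)=\Psi(x,-1,\theta)$ almost surely.

(iii) Map the $K+1$ values of $x$ to the vertices of a regular simplex with covariance $I_K$. The loss is zero, and the argument of (ii) applies.

Finally, the goal's $w$ is a fair sign independent of $(h,x,\theta)$, hence of the chosen plan and its outcome. Replay misses exactly when one of two independent flips occurs. □

> **Lemma 1: Tasks are residuals.** In the free and exact classes, every task $f$ admits finitely many $r_i\in\mathcal R$ with
> $$\int|f(\tau')-f(\tau)|^2\,Q(d\tau'\mid h,b)=\sum_i|r_i(h,b,\tau)|^2\quad\text{for all }h,b,\tau.$$
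> Hence $\mathrm{MSE}_f(J)\le\rho(J)^2\,\mathrm{MSE}_f(\text{replay})$ whenever $\rho(J)<\infty$. In the exact class, no smaller constant works for all $f$.

*Proof.* In the exact class, take the residuals of the encoders $f_1,\dots,f_d$. Conversely, every residual in that class arises from a scalar task.

In the free class, take $r_i=f_i(\tau)-\int f_i\,dQ(\cdot\mid h,b)$ for $i\le d$. Add one more residual with encoder $0$ and predictor $\sqrt{v(h,b)}$, where $v$ is the total variance of $f$ under $Q(\cdot\mid h,b)$. The identity is the bias–variance decomposition. Now sum (1) over $i$. □

> **Lemma 2: Regularity of the soft minimum.** Let $d_{\min}=\min_jd_j$. Then $\eta\le d_{\min}\le S\le N^{1/q}d_{\min}$. Move the candidates' residuals along lines $x_j+ty_j$ in $\mathcal U^K$, with $|y_j|\le b$. For $k=1,2,3$ and an absolute constant $c$,
> $$\Big|\frac{d^k}{dt^k}S^2\Big|\le c\,(1+q)^{k-1}S^2\,(b/d_{\min})^k. \tag{6}$$

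*Proof.* The first claim follows from the definition of $S$.

Let $\ell_j=\log d_j$. If $y_j\ne0$, the positive quadratic $d_j^2$ equals $|y_j|^2|t-z|^2$ for some nonreal $z$. Differentiating $\mathrm{Re}\log(t-z)$ gives $|\ell_j^{(k)}|\le(k-1)!\,(b/d_j)^k$. If $y_j=0$, this bound is trivial.

Let $\mathbb E_w$ denote averaging over $j$ with weights proportional to $d_j^{-q}$. The first three derivatives of $\log S$ are

$$\mathbb E_w\ell',\qquad \mathbb E_w\ell''-q\,\mathrm{Var}_w\ell',\qquad \mathbb E_w\ell'''-3q\,\mathrm{Cov}_w(\ell',\ell'')+q^2\,\mathbb E_w(\ell'-\mathbb E_w\ell')^3.$$

The chain rule for $S^2=\exp(2\log S)$ gives (6). □

Since residuals are bounded, Lemma 2 justifies every differentiation under an expectation below.

> **Lemma 3: Curvature dominates planning error.** Let $M\in\mathcal R^K$ and $r\in\mathcal R$. Write $V_k(t):=V(M+t\,r\,e_k)$, where $e_k$ is the $k$-th coordinate vector. Then
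> $$\sum_{k=1}^KV_k''(0)\ \ge\ \frac{K-2-q}{V(M)}\;\mathbb E|r(h,a^{\hat J},\tau)|^2. \tag{7}$$

*Proof.* Fix a sample. Write $x_j=M(h,a^j,\tau)\in\mathcal U^K$ and $u_j=r(h,a^j,\tau)\in\mathcal U$. Let $\partial_k$ denote differentiation at $t=0$ along the $k$-th perturbation, under which

$$d_j(t)^2=d_j^2+2t\langle x_{jk},u_j\rangle+t^2|u_j|^2.$$

*Step 1 (one candidate).* Direct differentiation gives

$$\partial_k^2\,d_j^{-q}=q(q+2)\,d_j^{-q-4}\langle x_{jk},u_j\rangle^2-q\,d_j^{-q-2}|u_j|^2.$$

Since $\sum_k\langle x_{jk},u_j\rangle^2\le d_j^2|u_j|^2$,

$$\sum_k\partial_k^2\,d_j^{-q}\le-q(K-2-q)\,d_j^{-q-2}|u_j|^2.$$

*Step 2 (the soft minimum).* Put $Z=\frac1N\sum_jd_j^{-q}$, so that $S=Z^{-1/q}$. The map $z\mapsto z^{-1/q}$ is convex, so $\partial_k^2S\ge-\frac1qS^{q+1}\partial_k^2Z$. With Step 1 and the weights (3),

$$\sum_k\partial_k^2S\ \ge\ (K-2-q)\,S^{q+1}\Big(\frac1N\sum_jd_j^{-q-2}\Big)\sum_jp_j|u_j|^2.$$

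By Jensen's inequality, the average in parentheses is at least $Z^{(q+2)/q}=S^{-q-2}$. Therefore

$$S\sum_k\partial_k^2S\ \ge\ (K-2-q)\sum_jp_j|u_j|^2. \tag{8}$$

*Step 3 (averaging).* Differentiating $V^2=\mathbb E S^2$ gives

$$V\,\partial_kV=\mathbb E[S\,\partial_kS],\qquad V\,\partial_k^2V+(\partial_kV)^2=\mathbb E[(\partial_kS)^2]+\mathbb E[S\,\partial_k^2S].$$

The first identity and Cauchy–Schwarz give $(\partial_kV)^2\le\mathbb E[(\partial_kS)^2]$. Hence $V\,\partial_k^2V\ge\mathbb E[S\,\partial_k^2S]$. Sum over $k$ and apply (8). □

Call $M$ *$\varepsilon$-stationary* if, at $t=0$,

$$\frac{d}{dt}\mathcal L(M+tM)\le2\varepsilon\|M\|,\qquad \frac{d^2}{dt^2}\mathcal L(M+tG)\ge-2\varepsilon\|G\|^2\quad\text{for all }G\in\mathcal R^K.$$

A *local minimum* is a model that minimizes $\mathcal L$ locally along every line through it. Every local minimum is $0$-stationary.

> **Theorem 2: Local minima are near-minimax planners.** Fix any law of the sample and any model class, and let $C$ be as in (4).
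>
> (i) *(Certificate.)* If $M$ is $\varepsilon$-stationary, then $\rho(\hat J)^2\le(1+\varepsilon)\frac{K}{K-2-q}V(M)$.
>
> (ii) *(Near-optimality.)* If $M$ is $\varepsilon$-stationary, then $\rho(\hat J)\le C\sqrt{1+\varepsilon}\,(\rho^\star+\varepsilon+\sqrt\eta)$.
>
> (iii) *(Minimizing sequences.)* If $\rho^\star<\infty$, then $\mathcal L$ is bounded below. If moreover $\mathcal L(M_n)\to\inf\mathcal L$, then for every $r\in\mathcal R$,
> $$\limsup_n\mathbb E|r(h,a^{\hat J_n},\tau)|^2\le C^2(\rho^\star+\sqrt\eta)^2\|r\|^2.$$
>
> (iv) *(The constant.)* For $K\ge16\log N$, the choice $q=\sqrt{K\log N}$ gives $\log C\le2\sqrt{\log N/K}+2/K$. For $K\ge4$, the choice $q=K-3$ gives $C=\sqrt K\,N^{1/(K-3)}$.

*Proof.* **Claim (i).** The second-order condition with $G=re_k$ reads $2\|r\|^2-2V_k''(0)\ge-2\varepsilon\|r\|^2$. Summing over $k$ gives $\sum_kV_k''(0)\le K(1+\varepsilon)\|r\|^2$. Combine this with (7).

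**Claim (ii).** We may assume $\rho^\star<\infty$. For any selector $J$, Lemma 2 gives $S\le N^{1/q}d_J$. Summing (1) over the coordinates of $M$ gives $\mathbb E\,d_J^2\le\rho(J)^2\|M\|^2+\eta^2$. Taking the infimum over $J$, we obtain for every model

$$V(M)\le A\|M\|+B,\qquad A:=N^{1/q}\rho^\star,\quad B:=N^{1/q}\eta. \tag{9}$$

For $t\ge0$, replacing $M$ by $(1+t)M$ multiplies each $d_j$, and hence $V$, by at most $1+t$. The first-order condition therefore implies $\|M\|^2\le V+\varepsilon\|M\|$, and so $\|M\|\le\sqrt V+\varepsilon$. By (9),

$$V\le A\sqrt V+A\varepsilon+B.$$

If $\sqrt V>A+\varepsilon+\sqrt B$, then multiplying by $\sqrt V$ contradicts this inequality. Hence

$$\sqrt V\le A+\varepsilon+\sqrt B\le N^{1/q}(\rho^\star+\varepsilon+\sqrt\eta). \tag{10}$$

Substitute this into (i).

**Claim (iii).** By (9), $\mathcal L(M)\ge\|M\|^2-2A\|M\|-2B$. Thus $\mathcal L$ is bounded below and $\|M_n\|$ is bounded. Choose positive $\delta_n\to0$ with $\mathcal L(M_n)\le\inf\mathcal L+\delta_n$.

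For $0<t<1$ we have $V((1-t)M_n)\ge(1-t)V(M_n)$. Comparing the losses of $M_n$ and $(1-t)M_n$ gives

$$(2t-t^2)\|M_n\|^2\le2tV(M_n)+\delta_n.$$

Taking $t=\sqrt{\delta_n}$ yields $\|M_n\|\le\sqrt{V(M_n)}+o(1)$. So (10) holds with $\varepsilon=o(1)$.

Now fix $G\in\mathcal R^K$, and put $F=V^2$ along the line $M+tG$. Lemma 2 gives $|F'|\le c'V$, $|F''|\le c'$ and $|F'''|\le c'/\eta$, with $c'$ independent of $M$ and $t$. Since $V\ge\eta$,

$$V'''=\frac{F'''}{2V}-\frac{3F'F''}{4V^3}+\frac{3(F')^3}{8V^5}$$

is bounded uniformly in $M$ and $t$. Writing $\phi_n(t)=\mathcal L(M_n+tG)$, Taylor's theorem gives

$$-2\delta_n\le\phi_n(t)+\phi_n(-t)-2\phi_n(0)\le t^2\phi_n''(0)+O(t^3).$$

Taking $t=\delta_n^{1/3}$ shows $\phi_n''(0)\ge-o(1)$. Apply this to $G=re_1,\dots,re_K$ and conclude as in (i) and (ii).

**Claim (iv).** In the first case, $x:=(q+2)/K\le1/2$, so $-\frac12\log(1-x)\le x$. Thus $\log C\le(\log N)/q+(q+2)/K$. The second case is a substitution. □

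For the next result, fix a proposal distribution $\pi(\cdot\mid h)$ on plans. In *training*, the logged plan occupies a uniformly random candidate slot, and the other candidates are independent draws from $\pi(\cdot\mid h)$. At *test time*, all $N$ candidates are independent draws from $\pi(\cdot\mid h)$.

Let $\lambda(h,\cdot,\tau)$ be the density, with respect to $\pi(\cdot\mid h)$, of the law of the logged plan given $(h,\tau)$. Define

$$\chi^2:=\mathbb E\int(\lambda(h,b,\tau)-1)^2\,\pi(db\mid h),$$

with $\chi^2=\infty$ if the density does not exist. When $\pi$ is the law of $a$ given $h$, the function $\lambda-1$ is the kernel of the contingent operator at $h$. Its Hilbert–Schmidt norm then gives $\chi^2=\mathbb E\sum_k\sigma_k(h)^2$.

> **Theorem 3: Latent planning matches replay on every task.** Work in the free or exact class, with $\chi^2<\infty$. There is a test-time event $\mathcal G$, not depending on the model or the task, with $\Pr(\mathcal G^c)\le\frac12\sqrt{\chi^2/N}$ and the following property. For every local minimum of the training loss and every task $f$, the outcome $\tau'$ of the chosen plan satisfies
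> $$\mathbb E\big[|f(\tau')-f(\tau)|^2\,\mathbf 1_{\mathcal G}\big]\le C^2(1+\sqrt\eta)^2\;\mathrm{MSE}_f(\text{replay}).$$
> The same bound holds in the limit superior along every minimizing sequence.

*Proof.* In training, a selector can always pick the logged plan, so $\rho^\star\le1$. Theorem 2 and Lemma 1 give the claimed bound under the training law, without the indicator.

Given $(h,\tau)$, the training law of the candidates has density

$$\bar\lambda=\frac1N\sum_{j}\lambda(h,a^j,\tau)$$

with respect to their test law. Let $U$ be an independent uniform variable on $[0,1]$, and put $\mathcal G=\{U\le\bar\lambda\}$. For any nonnegative function $X$ of $(h,\tau,a^1,\dots,a^N)$,

$$\mathbb E_{\rm test}[X\mathbf 1_{\mathcal G}]=\mathbb E_{\rm test}[X\min(1,\bar\lambda)]\le\mathbb E_{\rm train}[X].$$

Apply this to $X=\sum_jp_j\int|f(\tau')-f(\tau)|^2\,Q(d\tau'\mid h,a^j)$.

Under the test law, the terms of $\bar\lambda$ are conditionally independent with mean one. Therefore

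$$\Pr(\mathcal G^c)=\mathbb E(1-\bar\lambda)_+=\tfrac12\mathbb E|\bar\lambda-1|\le\tfrac12\sqrt{\chi^2/N}.\qquad\square$$

For $\delta,\gamma\in(0,1)$, equation (5) follows from Theorem 2(iv) by taking $N=\lceil2+\chi^2/\gamma^2\rceil$ and $\eta$ a small multiple of $\delta^2$.

> **Lemma 4: Mass of the contingent spectrum.** Let $\pi$ be the law of $a$ given $h$.
>
> (i) If $\tau$ takes values in a finite set $\mathcal S$, then $1+\chi^2\le|\mathcal S|$.
>
> (ii) If $\tau=X+\sigma G$, with $X\in[0,1]^n$ and $G$ a standard Gaussian independent of $(h,a,X)$, then $1+\chi^2\le(1+1/(\sigma\sqrt{2\pi}))^n$.
>
> (iii) In any world, partition the plans into $m$ cells. Replace the logged plan by a fresh draw from $\pi(\cdot\mid h)$ conditioned on the same cell, keeping $\tau$. Then $1+\chi^2\le m$.

*Proof.* In (i) and (ii), Bayes' rule gives $\lambda=p(\tau\mid h,b)/p(\tau\mid h)$. If $p(\tau\mid h,b)\le\bar p(\tau)$, then

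$$1+\chi^2=\mathbb E_h\iint\frac{p(\tau\mid h,b)^2}{p(\tau\mid h)}\,\pi(db\mid h)\,d\tau\le\int\bar p(\tau)\,d\tau.$$

For (i), take $\bar p=1$ with counting measure. For (ii), take the supremum of the Gaussian densities centered in the cube. Its integral is a product of $n$ factors equal to $1+1/(\sigma\sqrt{2\pi})$.

In (iii), $\lambda=\Pr(i\mid h,\tau)/\pi(i\mid h)$ on cell $i$. Hence

$$1+\chi^2=\mathbb E\sum_i\frac{\Pr(i\mid h,\tau)^2}{\pi(i\mid h)}\le\mathbb E\sum_i\frac{\Pr(i\mid h,\tau)}{\pi(i\mid h)}\le m.\qquad\square$$

Part (iii) covers deterministic worlds with continuous actions, where $\chi^2$ may otherwise be infinite. Theorem 3 then compares the planner with replay up to the resolution of the cells.

Now let $\xi$ be any random element independent of the clean sample, such as the entire path of a distractor. In the *distracted world* the learner sees $\tilde h=g(h,\xi)$ and $\tilde\tau=g'(\tau,\xi)$. We assume only that $h$ is a measurable function of $\tilde h$, and $\tau$ of $\tilde\tau$.

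> **Theorem 4: Invariance to exogenous distractors.** In the free class, the clean and distracted worlds have the same $\rho^\star$, the same $\chi^2$ and the same optimal loss. For a distracted model $M$, let $M_\xi$ be the clean model obtained by fixing $\xi$. Then
> $$\tilde{\mathcal L}(M)-\inf\tilde{\mathcal L}\ \ge\ 0,\qquad \inf\tilde{\mathcal L}=\inf\mathcal L_\ast,$$
> where the optimal loss $\inf\mathcal L_\ast$ of the clean world is taken over models that may share an independent random seed between encoder and predictor.

*Proof.* Every clean residual is also a distracted residual. Every distracted selector is a clean selector that uses $\xi$ as private randomness. Hence $\tilde\rho^\star\ge\rho^\star$.

Conversely, let $J$ be a clean selector whose randomness is independent of $\xi$, and let $r$ be a distracted residual. Each section $r_\xi$ is a clean residual, so

$$\mathbb E|r(\tilde h,a^J,\tilde\tau)|^2=\mathbb E_\xi\,\mathbb E|r_\xi(h,a^J,\tau)|^2\le\rho(J)^2\,\mathbb E_\xi\|r_\xi\|^2=\rho(J)^2\|r\|^2.$$

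Hence $\tilde\rho^\star\le\rho^\star$.

The law of $a$ given $(h,\tau,\xi)$ depends only on $(h,\tau)$, which is a function of $(\tilde h,\tilde\tau)$. It is therefore also the law of $a$ given $(\tilde h,\tilde\tau)$. So $\lambda$ and $\chi^2$ are unchanged.

It remains to compare the losses, with the shared seed allowed in both worlds. A seeded clean model is a seeded distracted model that ignores $\xi$. A seeded distracted model is a seeded clean model $M_\xi$ whose seed also generates $\xi$. Both correspondences preserve the joint law of all residuals, and hence the loss. □

The seed is needed only for the statement about the optimal loss, here and in Section 4. The invariance of $\rho^\star$ and $\chi^2$, on which the planning guarantees rest, does not use it. In the environments of Theorem 1, with or without texture, $\chi^2<2m$. NSP therefore misses the object with probability $O(\gamma)$, along any minimizing sequence, using $K=O(\log(m/\gamma))$ dimensions.

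> **Theorem 5: Logarithmic dimension is necessary.** For all $K,N\ge2$ there are a world and a class of linear encoders with $0<\rho^\star<\infty$ and the following property. For every $K$-dimensional model in the class, every selector that sees only the goal embedding and the predicted embeddings has
> $$\rho(J)\ge\tfrac12N^{1/K}\rho^\star.$$

*Proof.* Put $n=K+1$. The history is trivial, the logged plan and the candidates are independent and uniform on the unit sphere of $\mathbb R^n$, and $\tau=a$. Let $\mathcal R$ consist of the residuals $r_w=\langle w,\tau-a\rangle$, with $\Omega(r_w)=|w|^2/n$. Then $\|r_w\|^2=|w|^2/n$. Evaluated at a candidate, $r_w$ is that candidate's true error on the task $\langle w,\cdot\rangle$.

A model is a matrix $W\in\mathbb R^{K\times n}$, so it has a unit null vector $v$. Reflecting $\tau$ across $v^\perp$ preserves the joint law of the goal and the candidates. It also preserves everything the selector sees. Thus $\mathbb E[\langle v,\tau\rangle\langle v,a^J\rangle]=0$, and $\mathbb E\langle v,\tau-a^J\rangle^2\ge1/n$. Hence $\rho(J)\ge1$.

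Now let $J^\star$ choose the candidate nearest to $\tau$. By rotation invariance, $\rho(J^\star)^2=\mathbb E\min_j|\tau-a^j|^2$. Summing (1) over an orthonormal basis shows that no selector does better, so this positive number is $(\rho^\star)^2$.

Given $\tau$, the variables $|\tau-a^j|^2/4$ are independent with law $\mathrm{Beta}(K/2,K/2)$. For $s\in[0,1]$, substituting $x=sy$ gives

$$\int_0^s(x(1-x))^{K/2-1}dx\ \ge\ s^{K/2}\int_0^1(y(1-y))^{K/2-1}dy.$$

Each variable is therefore at most $s$ with probability at least $s^{K/2}$. It follows that

$$(\rho^\star)^2\le4\int_0^\infty e^{-Ns^{K/2}}ds=4\,\Gamma(1+2/K)\,N^{-2/K}\le4N^{-2/K}.\qquad\square$$

> **Theorem 6: Polynomial-time training of linear heads.** In the linear class, let $\alpha,\eta,\varepsilon,\delta\in(0,1)$. From
> $$n=\mathrm{poly}\big(K,m,1/\alpha,1/\eta,1/\varepsilon,\log(1/\delta)\big)$$
> independent samples, local descent on the empirical loss returns, with probability at least $1-\delta$, a model that is $\varepsilon$-stationary for the population loss. It takes time $N\cdot\mathrm{poly}(n)$ in real arithmetic.

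*Proof.* Write $M=Wx$, let $|W|$ be the Frobenius norm, and let $\hat{\mathcal L}$ be the empirical loss. We have $\hat{\mathcal L}(0)=-2\eta$ and $\hat{\mathcal L}(W)\ge\alpha|W|^2-2|W|-2\eta$. Any descent from $0$ therefore stays in the ball $|W|\le2/\alpha$ and decreases the loss by at most $1/\alpha$ in total.

On the ball of radius $2/\alpha+1$, all distances lie in $[\eta,\,2/\alpha+2]$. By (6), the first three derivatives of $S^2$ are bounded there by a polynomial in $K$, $1/\alpha$ and $1/\eta$ that does not involve $N$. The square root in (2) is applied to a number at least $\eta^2$. So the first three derivatives of $\hat{\mathcal L}$ are bounded by such a polynomial $D\ge1$.

Put $\kappa=\alpha\varepsilon/2$ and repeat the following, starting from $W=0$.

- If the gradient has norm above $\kappa$, take a step of length $\kappa/D$ against it. The loss decreases by at least $\kappa^2/(2D)$.
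- Otherwise, if the Hessian has an eigenvalue below $-\kappa$, take a step of length $\kappa/D$ along its eigenvector, with the sign that makes the first-order term nonpositive. The loss decreases by at least $\kappa^3/(3D^2)$.
- Otherwise, stop.

The procedure stops within $3D^2/(\alpha\kappa^3)$ steps.

For each sample, the functions $|Wx|^2$ and $S^2$ and their first two derivatives are bounded and Lipschitz on the ball, with polynomial constants. Apply Hoeffding's inequality to their entries and take a union bound over a polynomially fine net of the ball in $\mathbb R^{Km}$. For polynomial $n$, the chain rule then shows that, with probability at least $1-\delta$, the gradients and Hessians of $\hat{\mathcal L}$ and $\mathcal L$ differ by at most $\kappa$ throughout the ball.

At the output we therefore have $|\nabla\mathcal L|\le\alpha\varepsilon$ and $\nabla^2\mathcal L\succeq-\alpha\varepsilon I$. Every model with weight matrix $W'$ has squared norm at least $\alpha|W'|^2$, so both conditions of $\varepsilon$-stationarity hold. □
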